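\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[The fluctuation field and the counting function]{The uniform distance between the fluctuation field and the counting function in the bulk of the GUE}
\author{Claude}
\date{Autonomous unpublished manuscript}

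\begin{abstract}
Up to a sign, the eigenvalue fluctuation field $X_N$ and the centered eigenvalue counting function $\X_N$ of the GUE have the same log-correlated limit. We determine how far apart they are in the uniform norm. On any fixed compact interval of positive length in the bulk,
\[
\sup|X_N+\X_N|=\frac1\pi\Big(\sqrt{\log N}+\frac12\Big)\sqrt{\log(4e^2\log N)}-\frac12+o(1)
\]
in probability. We also show that the supremum is attained at points where $|X_N|$ is asymptotic to $\log N/(\pi\sqrt{\log\log N})$, a level strictly between its typical and its extreme values.
\end{abstract}

\maketitle

\section{Introduction}

This note compares two ways of recording the fluctuations of the eigenvalues of a GUE matrix. One can fix an index and measure the displacement of that eigenvalue in units of the local spacing, which gives the fluctuation field $X_N$. One can also fix an energy and count the eigenvalues below it, which after centering gives the counting function $\X_N$. Webb \cite{webb} proved that $\pi X_N$ converges to a log-correlated Gaussian field in a Sobolev space of negative order. He explained why the two fields should be asymptotically indistinguishable in that space. With a comparison of their extrema in mind, he raised the question of stronger estimates. Moving eigenvalues to the right lowers the count, so the quantity that should be small is the sum $X_N+\X_N$.

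Each field is by now well understood separately. Their values at a bulk point are asymptotically Gaussian and of order $\sqrt{\log N}$ \cite{gustavsson,bmp}, and their suprema are asymptotic to $\pi^{-1}\log N$ \cite{cflw}. Sobolev convergence of the counting function for smooth Wigner matrices is studied in \cite{cl}, and a fine comparison of the variances of counts and of ordered eigenvalues is given in \cite{trk}. The results of \cite{cflw} bound the supremum of $|X_N+\X_N|$ by $O(\log N)$. In the other direction, the largest bulk gap has order $\sqrt{\log N}$ spacings \cite{bab,fw}. It produces a jump of that size in $X_N+\X_N$, and hence a lower bound of order $\sqrt{\log N}$. We do not know of earlier work identifying the true order.

We show that the order in the bulk is $\sqrt{\log N\log\log N}$, and we compute the supremum up to an error tending to zero. This is the exact limit of any uniform comparison of the two fields. For independent uniform samples the corresponding question is the classical one of Bahadur and Kiefer \cite{bahadur,kiefer}. There the answer, in our units, is $N^{1/4}\sqrt{\log N}$ times a factor that stays random in the limit. For the GUE the answer is deterministic to within a vanishing fraction of one eigenvalue.

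The main work is the lower bound. A large value of $X_N+\X_N$ requires two rare events at the same place. An interval must contain far too few eigenvalues, and the counting function must have a height that matches the length of this interval. The first event is local, while the second involves all scales. We separate them by resampling the eigenvalues in one block at a time, which leaves the height at the ends of the blocks unchanged.

Section 2 contains the notation, the main results and the facts we take from the literature. Section 3 explains informally where the formula comes from, and Section 4 contains the proofs. Throughout, $C$ and $c$ are positive constants whose values can vary, and $N$ is large. Error terms in the proofs are deterministic and uniform over the stated ranges.

\section{Notation, main results, and results from the literature}

\subsection{The GUE and the two fields}

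We use the normalization of \cite{webb}. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of a random $N\times N$ Hermitian matrix $\mathcal H$ with density proportional to $e^{-2N\Tr\mathcal H^2}$. Put
\[
\sigma(x)=\frac2\pi\sqrt{1-x^2},\qquad G(x)=\int_{-1}^x\sigma(y)dy,\qquad \gamma_j=G^{-1}(j/N).
\]

\begin{definition}
For $x\in(\gamma_{j-1},\gamma_j]$, let
\begin{align*}
X_N(x)&=N\sigma(\gamma_j)\Big(\lambda_j-N\int_{\gamma_{j-1}}^{\gamma_j}y\sigma(y)dy\Big),\\
\X_N(x)&=\sum_{i=1}^N\big(\mathbf 1(\lambda_i\le x)-\Prob(\lambda_i\le x)\big).
\end{align*}
\end{definition}

Using strict inequalities in $\X_N$, as in \cite{webb}, almost surely does not change the suprema below.

\subsection{Main results}

Fix a compact interval $\cI\subset(-1,1)$ of positive length, and set
\[
k_N=\frac1\pi\Big(\sqrt{\log N}+\frac12\Big)\sqrt{\log(4e^2\log N)}.
\]

\begin{theorem}\label{th:main}
As $N\to\infty$,
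\[
\sup_{x\in\cI}|X_N(x)+\X_N(x)|-\Big(k_N-\frac12\Big)\longrightarrow0
\]
in probability. The same holds for each of $\sup_{\cI}(X_N+\X_N)$ and $\sup_{\cI}(-X_N-\X_N)$.
\end{theorem}

\begin{theorem}\label{th:where}
Fix $C_0,\delta>0$. With probability tending to one, every $x\in\cI$ with $|X_N(x)+\X_N(x)|\ge k_N-C_0$ satisfies
\[
1-\delta\le\frac{\pi\sqrt{\log\log N}}{\log N}\,|X_N(x)|\le1+\delta.
\]
\end{theorem}

\begin{remark}
The lower bound in Theorem \ref{th:main} also applies to the supremum over all of $(-1,1)$. We prove the upper bound only in the bulk.
\end{remark}

\begin{remark}
Theorem \ref{th:main} concerns the two fields at the same point. Their extrema can be compared much more accurately after a random change of variable, as is done in \cite{cflw}.
\end{remark}

\subsection{Unfolding and bulk asymptotics}

The following parameters are used throughout:
\begin{gather*}
n=\log N,\qquad \ell=\log(4e^2n),\qquad g=\ell^{-1/2},\\
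v=g\sqrt n,\qquad L_0=gn/\pi,\qquad M=\lceil e^{\sqrt n}\rceil.
\end{gather*}
They satisfy
\begin{equation}\label{eq:par}
\begin{gathered}
v^2\ell=n,\qquad \pi gL_0=g^2n=v^2,\\
2\pi vk_N=2n+\sqrt n,\qquad \pi gk_N=\sqrt n+\tfrac12.
\end{gathered}
\end{equation}
We will compute logarithms of probabilities up to $o(v)$. Note that $\log n=o(gv)$ and $e^{Cv}=M^{o(1)}$, and that $M$ and $e^{v^2}$ are $N^{o(1)}$.

Choose $0<x_0<x_1<1$ with $\cI\subset(-x_0,x_0)$. Let $\widetilde G$ be a smooth function on $\R$ that equals $G$ near $[-x_1,x_1]$ and whose derivative is even, bounded, and bounded below by a positive constant. Put $t_j=N\widetilde G(\lambda_j)$ and
\[
T_{\cI}=NG(\cI),\qquad T=NG([-x_0,x_0]),\qquad T'=NG([-x_1,x_1]).
\]
Write $\#A$ for the number of points in a set $A$, and let
\[
\cN(t)=\#(-\infty,t],\qquad h(t)=\cN(t)-t.
\]
The points $t_j$ form a determinantal process whose kernel $K$ is an orthogonal projection of rank $N$ on $L^2(\R)$. Their law is invariant under $t\mapsto N-t$.

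We write $S$ for the projection with kernel $\sin\pi(s-t)/(\pi(s-t))$. Functions are identified with multiplication operators, $\chi_A$ is the indicator of $A$, and $\|\cdot\|$ is the Hilbert--Schmidt norm.

\begin{proposition}\label{pr:bulk}
The following hold uniformly for $t\in T'$.
\begin{itemize}
\item[1.] $|K(s,t)|\le C/|s-t|$ for $s\in T'$.
\item[2.] $K(t,t)=1+O(1/N)$ and $\E h(t)=O(1/N)$.
\item[3.] $K(s,t)=S(s,t)+O((1+|s-t|)^2/N)$ for $|s-t|\le N^{1/4}$.
\item[4.] For $|u|\le2$,
\begin{equation}\label{eq:exp}
\log\E e^{2\pi uh(t)}=u^2n+O(u^2)+o(1).
\end{equation}
\end{itemize}
\end{proposition}

Parts 1--3 follow from Theorems 1.3, 1.5(i) and 1.8 of \cite{kssv} by changing variables. For $\E h$, one integrates the expansion of the density from $x=0$, where $\E h$ vanishes by symmetry. Part 4 is the case of one jump in \cite[Theorem 1.1]{charlier}. We record some consequences.

\begin{lemma}\label{le:bulk}
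For an interval $A\subset T'$ and a Borel set $D$,
\begin{align}
\|(K-S)\chi_A\|^2&\le C|A|N^{-1/4},\label{eq:KS}\\
\|\chi_DK\chi_A\|^2&\le Cn/M&&\text{if }|A|\le2n,\ \operatorname{dist}(A,D)\ge M/4,\label{eq:far}\\
\Var\#A&\le C\sqrt n&&\text{if }|A|\le M.\label{eq:var}
\end{align}
Let $s<t$ be in $T$, and let $\phi$ equal $1$ on $(-\infty,s]$, equal $0$ on $[t,\infty)$, and be linear in between. Then
\begin{equation}\label{eq:ramp}
\|[\phi,K]\|^2\le C\log\frac{2N}{t-s}.
\end{equation}
\end{lemma}

\begin{proof}
On $\{|s-t|\le N^{1/4}\}$ the function $K(\cdot,t)-S(\cdot,t)$ has $L^2$ norm $O(N^{-3/8})$. Since $\int K(s,t)^2ds=K(t,t)=1+O(1/N)$, both $K(\cdot,t)^2$ and $S(\cdot,t)^2$ have integral $O(N^{-1/4})$ outside this set. This proves \eqref{eq:KS}. The bounds \eqref{eq:far} and \eqref{eq:var} then follow from the corresponding bounds for $S$, as $\Var\#A=\|\chi_{A^c}K\chi_A\|^2$.

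The left side of \eqref{eq:ramp} is $\iint(\phi(x)-\phi(y))^2K(x,y)^2dxdy$. On $T'\times T'$ we use part 1 of Proposition \ref{pr:bulk}. Elsewhere the integrand vanishes unless $|x-y|\ge cN$. That region contributes $O(1)$, because $\iint(x-y)^2K(x,y)^2dxdy\le CN^2\Var\Tr\mathcal H\le CN^2$.
\end{proof}

\begin{lemma}\label{le:Z}
For $t\in T$ and $j=\lceil t\rceil$, put
\[
Z(t)=t_j-j+\tfrac12+h(t).
\]
With probability tending to one, for all $x\in\cI$ and $t=NG(x)$,
\[
|t_j-t|\le n+2\qquad\text{and}\qquad X_N(x)+\X_N(x)=Z(t)+O(n^2/N).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:exp} with $u=\pm2$ and a union bound over integer points, $\sup_T|h|\le n$ with probability tending to one. On this event $|t_j-j|\le n+1$. The centering of $\lambda_j$ in $X_N$ is $G^{-1}((j-\frac12)/N)+O(N^{-2})$, so Taylor's formula gives $X_N(x)=t_j-j+\frac12+O(n^2/N)$. Finally $\X_N(x)=h(t)-\E h(t)$.
\end{proof}

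\subsection{Projection processes}

For an orthogonal projection $P$ and a bounded real function $f$, let
\begin{equation}\label{eq:tilt}
P^f=e^{f/2}P\big(1+(e^f-1)P\big)^{-1}e^{f/2}.
\end{equation}
This is the orthogonal projection onto $e^{f/2}\operatorname{Ran}P$. All our projections have real kernels.

\begin{proposition}\label{pr:dpp}
Consider the determinantal process given by a projection $P$ of finite rank, and let $A,D$ be disjoint Borel sets.
\begin{itemize}
\item[1.] $\#A$ is distributed as a sum of independent Bernoulli variables whose parameters are the eigenvalues of $\chi_AP\chi_A$. Moreover
\begin{gather*}
\E\#A=\|P\chi_A\|^2,\qquad\Cov(\#A,\#D)=-\|\chi_DP\chi_A\|^2,\\
\Var\#A=\|\chi_{A^c}P\chi_A\|^2=\tfrac12\|[\chi_A,P]\|^2.
\end{gather*}
\item[2.] Weighting the law by $\exp\sum_jf(t_j)$ and normalizing gives the determinantal process with kernel $P^f$.
\item[3.] An increasing function of $\#A$ and an increasing function of $\#D$ have nonpositive covariance. The laws of $\#A$ and of $\#D$ given $\#A+\#D=r$ are unimodal, and are stochastically increasing in $r$.
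\end{itemize}
\end{proposition}

For part 1 see \cite{hkpv}. Part 2 is immediate from the joint density, which is the square of a determinant. Part 3 follows from \cite[Sections 2 and 4]{bbl}. Indeed, the generating polynomial of $(\#A,\#D)$ is the determinant of a pencil of nonnegative matrices, so it is real stable, and its polarization is a strongly Rayleigh measure. Such a measure is negatively associated. Its conditional laws given the total sum are strongly Rayleigh and increase stochastically with that sum.

\subsection{The sine kernel determinant}

For an interval $I$ of length $L$ and $w\in\R$, put $\kappa=1-e^{-2\pi w}$ and
\[
\psi_L(w)=2\pi wL+\log\det(1-\kappa\chi_IS\chi_I).
\]
This is $\log\E e^{2\pi w(L-\#I)}$ for the sine process. We call $L-\#I$ the \emph{deficit} of $I$. For fixed $w\in\R$ and $L\to\infty$, the formula of Basor and Widom \cite{bw} (see also \cite{charliersine}) states that
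\begin{equation}\label{eq:BW}
\psi_L(w)=2w^2\log(2\pi L)+4\log|\mathsf G(1+iw)|+o(1),
\end{equation}
where $\mathsf G$ is Barnes' function.

We also use the differential identities of \cite{jmms}, in the form given in \cite{tw}. Rescale so that $I=(-\tau,\tau)$ with $\tau=\pi L/2$, and the kernel is $\mathsf S(x,y)=\sin(x-y)/(\pi(x-y))$. Let $E=(1-\kappa\mathsf S\chi_I)^{-1}e^{ix}$, and let $R$ be the kernel of $(1-\kappa\mathsf S\chi_I)^{-1}\kappa\mathsf S$. Both are defined on the whole line, and $E(-x)=\overline{E(x)}$. For every $\kappa<1$,
\begin{align}
R(x,y)&=\frac\kappa\pi\,\frac{\operatorname{Im}\big(E(x)\overline{E(y)}\big)}{x-y},\qquad \partial_\tau\psi_L(w)=4w-2R(\tau,\tau),\label{eq:R}\\
\partial_xE(x)&=iE(x)-R(x,\tau)E(\tau)+R(x,-\tau)E(-\tau),\label{eq:Ex}\\
\partial_\tau E(x)&=R(x,\tau)E(\tau)+R(x,-\tau)E(-\tau).\label{eq:Et}
\end{align}
The last two come from differentiating the integral equation for $E$.

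\section{Some heuristic comments about the formula}

The reasoning in this section is not used in the proofs. Since $h(t_j)=j-t_j$, we have $Z(t)=h(t)-h(t_j)+\frac12$. Up to a sign and a constant, $Z(t)$ is therefore the deficit of the interval between $t$ and $t_j$. The length $L$ of this interval is the displacement of $t_j$.

A displacement $L$ has probability about $\exp(-\pi^2L^2/n)$. A deficit $k$ has probability about $\exp\inf_w(\psi_L(w)-2\pi wk)$. For large $w$, formula \eqref{eq:BW} suggests $\psi_L(w)\approx2w^2\log(2\pi L/w)+3w^2$. Setting the product of the two probabilities equal to $1/N$ gives
\[
\pi k=\sup_L\inf_w\Big(\frac{n-\pi^2L^2/n}{2w}+w\log\frac{2\pi L}{w}+\frac{3w}2\Big),
\]
where $w$ is much smaller than $L$. The saddle point is $w=v$, $L=L_0$, and the value there is $\sqrt{n\ell}$. Treating the deficit as Gaussian with variance $\pi^{-2}\log L$ would overestimate the answer by a factor $\sqrt2$.

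The two events are not quite independent. Half of the $k$ missing points are pushed out on each side of the interval, so the surrounding points need only be displaced by $L-k/2$. This replaces $\sqrt n$ by $\sqrt n+\frac12$. Finally, increasing $k$ by $\epsilon$ multiplies the probability by $e^{-2\pi v\epsilon}$. As $v\to\infty$, the supremum should be determined up to $o(1)$.

\section{Proofs of Theorems \ref{th:main} and \ref{th:where}}

We first study how a projection changes under exponential tilting, and then treat the sine kernel. The upper and lower bounds follow in that order.

\subsection{Tilted projections}

\begin{lemma}\label{le:flow}
Let $P,Q$ be orthogonal projections, let $f,\phi$ be bounded real functions, and put $C_f=e^{3\|f\|_\infty}$.
\begin{itemize}
\item[1.] If $f=0$ outside $A$, then $\|(P^f-Q^f)\chi_A\|\le C_f\|(P-Q)\chi_A\|$.
\item[2.] $\|[\phi,P^f]\|\le C_f\|[\phi,P]\|$.
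\item[3.] If $f=0$ outside $D$ and $A\cap D=\emptyset$, then $\|(P^f-P)\chi_A\|\le C_f\|\chi_DP\chi_A\|$.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof write $P_u=P^{uf}$ and $Q_u=Q^{uf}$ for $0\le u\le1$. Differentiating $P_ue^{uf/2}P=e^{uf/2}P$ gives $\dot P_uP_u=\frac12(1-P_u)fP_u$. Adding the adjoint,
\begin{equation}\label{eq:flow}
\dot P_u=\tfrac12(fP_u+P_uf)-P_ufP_u.
\end{equation}
In part 1, the operator $U=(P_u-Q_u)\chi_A$ solves
\[
\dot U=\tfrac12(fU+Uf)-UfP_u\chi_A-Q_ufU.
\]
In part 2, the operator $U=[\phi,P_u]$ solves
\[
\dot U=\tfrac12(fU+Uf)-UfP_u-P_ufU.
\]
Gronwall's inequality gives both claims. In part 3, put $U=\chi_DP_u\chi_A$. Then $\dot P_u\chi_A=(\frac12-P_u)fU$. Gronwall's inequality bounds $\|U\|$ by $e^{u\|f\|_\infty/2}\|\chi_DP\chi_A\|$, and integrating in $u$ finishes the proof.
\end{proof}

From now on, for an interval $I=(a,b]$, we write
\[
L=b-a,\qquad J=(-\infty,a],\qquad J'=(b,\infty),\qquad P_w=P^{-2\pi w\chi_I}.
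\]
Let $\Delta_L(w)=\psi_L'(w)/(2\pi)$. Differentiating the determinant and using \eqref{eq:tilt}, and then using \eqref{eq:flow}, we get
\begin{equation}\label{eq:der}
\Delta_L(w)=L-\|S_w\chi_I\|^2,\qquad\Delta_L'(w)=2\pi\|\chi_{I^c}S_w\chi_I\|^2.
\end{equation}
Thus $\Delta_L(w)$ is the mean deficit under the tilt. The next lemma shows that the missing points go in equal numbers to the two sides.

\begin{lemma}\label{le:compare}
Let $L\le2n$ and $|w|\le2v$. Let $P$ be a projection of finite rank with $\|(P-S)\chi_I\|\le M^{-1/4}$. For the process with kernel $P$,
\begin{equation}\label{eq:compare}
\log\E e^{2\pi w(L-\#I)}=\psi_L(w)+o(1).
\end{equation}
Suppose also that $w\ge0$. Then the decreasingly ordered eigenvalues $\mu_i$ of $\chi_JP\chi_J$ and $\mu_i'$ of $\chi_JP_w\chi_J$ satisfy
\begin{equation}\label{eq:half}
\mu_i'\ge\mu_i,\qquad\sum_i(\mu_i'-\mu_i)=\tfrac12\Delta_L(w)+o(1).
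\end{equation}
Moreover, $\chi_J(S_w-S)\chi_J$ is nonnegative with trace $\frac12\Delta_L(w)\le L/2$. The same statements hold with $J'$ in place of $J$.
\end{lemma}

\begin{proof}
Part 1 of Lemma \ref{le:flow} gives $\|(P_w-S_w)\chi_I\|\le M^{-1/4+o(1)}$. Comparing with the zero projection, it also gives $\|S_w\chi_I\|\le M^{o(1)}$. The left side of \eqref{eq:compare} has derivative $2\pi(L-\|P_w\chi_I\|^2)$, so \eqref{eq:compare} follows from \eqref{eq:der}.

By \eqref{eq:flow}, $\partial_w\chi_JP_w\chi_J=2\pi\chi_JP_w\chi_IP_w\chi_J$. This operator is nonnegative and has trace $2\pi\|\chi_JP_w\chi_I\|^2$. With $S$ in place of $P$, the trace is $\frac12\Delta_L'(w)$ by reflection about the center of $I$. The two traces differ by at most $M^{-1/4+o(1)}$. Integrate in $w$ and use the min-max principle.
\end{proof}

\subsection{The tilted sine process}

We need \eqref{eq:BW} for both signs of $w$, with $|w|$ almost as large as $L^{1/2}$. For growing positive $w$, see the work of Bothner, Deift, Its and Krasovsky reviewed in \cite{bdik}. Negative $w$ of order $\log L$ are treated in \cite{azimifard}. The following short argument covers the range we use. Put
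\[
\Psi_L(w)=2w^2\log\frac{2\pi L}{|w|}+3w^2.
\]

\begin{lemma}\label{le:sine}
For each $w$, the function $L\mapsto\psi_L(w)$ is nondecreasing. If $|w|\ge2$ and $L\ge4|w|$, then
\begin{equation}\label{eq:uniform}
\psi_L(w)=\Psi_L(w)+O\big(\log|w|+|w|^3/L\big).
\end{equation}
If in addition $w>0$, then for $s,t$ outside the closure of $I$,
\begin{equation}\label{eq:decay}
(s-t)^2S_w(s,t)^2\le S_w(s,s)S_w(t,t).
\end{equation}
\end{lemma}

\begin{proof}
Let $w\ne0$. Define real functions of $\tau$ by
\[
\alpha+i\beta=\frac\kappa\pi E(\tau)^2,\qquad\rho=\frac\kappa\pi|E(\tau)|^2,\qquad r=R(\tau,\tau).
\]
Then $\alpha^2+\beta^2=\rho^2$ and $R(\tau,-\tau)=\beta/(2\tau)$. From \eqref{eq:R} and \eqref{eq:Ex},
\begin{equation}\label{eq:diag}
R(x,x)=\frac\kappa\pi|E(x)|^2+(x-\tau)R(x,\tau)^2-(x+\tau)R(x,-\tau)^2.
\end{equation}
Adding \eqref{eq:Ex} and \eqref{eq:Et} gives $\frac d{d\tau}E(\tau)=iE(\tau)+\beta\overline{E(\tau)}/\tau$. Consequently
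\begin{gather*}
\alpha'=-2\beta+\frac{2\beta\rho}\tau,\qquad\beta'=2\alpha,\qquad\rho'=\frac{2\alpha\beta}\tau,\\
r=\rho-\frac{\beta^2}{2\tau},\qquad r'=\frac{\beta^2}{2\tau^2},\qquad(\tau r)'=\rho.
\end{gather*}
So $r$ is nondecreasing, and \eqref{eq:BW} and \eqref{eq:R} force its limit to be $2w$. Hence $\partial_\tau\psi_L=2(2w-r)\ge0$.

We next bound $\rho$. At a point where $|\rho|=3|w|$ we have $|\rho-r|\le9w^2/(2\tau)$, so there are no such points for large $\tau$. The averages $\tau^{-1}\int_0^\tau\rho=r$ tend to $2w$. By continuity, $|\rho|<3|w|$ on some maximal interval $(\tau_0,\infty)$. There both $2w-r$ and $\rho-r$ lie in $[0,9w^2/(2\tau)]$, so
\[
|\rho-2w|\le\frac{9w^2}{2\tau}.
\]
If $\tau_0>0$, then $|\rho(\tau_0)|=3|w|$, and this inequality gives $\tau_0\le9|w|/2$. All these bounds therefore hold when $L\ge4|w|$.

The differential equations imply $\beta^2=\frac12\rho^2-\frac14(\alpha\beta)'+\beta^2\rho/(2\tau)$. Integrating the middle term by parts, we find for $|w|\ge2$ that
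\[
\partial_\tau\psi_L(w)=\int_\tau^\infty\frac{\beta(y)^2}{y^2}dy=\frac{2w^2}\tau+O\Big(\frac{|w|^3}{\tau^2}\Big).
\]
Integrating from $\tau$ to infinity shows that the error in \eqref{eq:BW} is $O(|w|^3/L)$. Stirling's formula for $\mathsf G$ gives
\[
4\log|\mathsf G(1+iw)|=-2w^2\log|w|+3w^2+O(\log|w|),
\]
and \eqref{eq:uniform} follows.

Finally let $w>0$ and $x>\tau$. By \eqref{eq:R},
\[
(x+\tau)R(x,-\tau)^2\le\frac\rho{2\tau}\cdot\frac\kappa\pi|E(x)|^2\le\frac12\cdot\frac\kappa\pi|E(x)|^2.
\]
Thus \eqref{eq:diag} gives $\frac\kappa\pi|E(x)|^2\le2R(x,x)$, and by symmetry the same holds for $x<-\tau$. Hence $(x-y)^2R(x,y)^2\le4R(x,x)R(y,y)$ outside the interval. There $S_w(s,t)=\frac\pi\kappa R(\pi s,\pi t)$ by \eqref{eq:tilt}, with the origin at the center of $I$. This proves \eqref{eq:decay}.
\end{proof}

Suppose now that $L_0/e\le L\le2n$. For $v/3\le|w|\le3v$, the error in \eqref{eq:uniform} is $O(gv)$. Direct calculation in this range gives
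\begin{equation}\label{eq:Psi}
\begin{gathered}
\Psi_L(\pm v)=n+v^2+2v^2\log(L/L_0),\\
\Psi_L'(v)=2v\ell+4v\log(L/L_0),\qquad\Psi_L''(w)=2\ell+O(\log\ell).
\end{gathered}
\end{equation}
We will also use the estimates
\begin{equation}\label{eq:Delta}
\pi\Delta_L(w)=w\ell+O(v\log\ell)\quad(v/2\le w\le2v),\qquad\Delta_L'(v)=O(gv).
\end{equation}
The first follows by bounding the derivative of the convex function $\psi_L$ between its differences with step one. For the second, the second difference of $\psi_L$ at $v$ with step one is $O(gv)$. By \eqref{eq:der} and part 2 of Lemma \ref{le:flow}, $\psi_L''$ varies by at most a constant factor on $[v-1,v+1]$.

\subsection{The upper bound}

The main step is a joint exponential moment of the deficit and the height.

\begin{lemma}\label{le:joint}
For $I=(a,b]\subset T$ with $L_0/e\le L\le2n$,
\[
\log\E e^{2\pi v(L-\#I)+2\pi gh(a)}\le n+2v^2+2v^2\log(L/L_0)+\sqrt n+o(v).
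\]
\end{lemma}

\begin{proof}
Lemma \ref{le:compare} applies to $K$ by \eqref{eq:KS}. Let $\E_v$ and $\Var_v$ refer to the kernel $K_v$, and put $u=2\pi g$. By \eqref{eq:exp}, \eqref{eq:compare} and \eqref{eq:Psi}, it is enough to show that
\begin{equation}\label{eq:cross}
\log\E_ve^{u\#J}-\log\E e^{u\#J}\le\sqrt n+o(v).
\end{equation}
For $\mu\in[0,1]$ write
\[
\log(1+(e^u-1)\mu)=u\mu+\tfrac12u^2\mu(1-\mu)+F_u(\mu),\qquad|F_u'|\le Cu^3.
\]
By the Bernoulli representation and \eqref{eq:half}, the left side of \eqref{eq:cross} equals
\[
\pi g\Delta_L(v)+\tfrac12u^2(\Var_v\#J-\Var\#J)+O(g^3\Delta_L(v))+o(1).
\]
By \eqref{eq:Delta}, the first term is $\sqrt n+o(v)$ and the third is $O(gv)$. Since $g^2\sqrt n=gv$, it remains to prove
\begin{equation}\label{eq:vardiff}
\Var_v\#J\le\Var\#J+C\sqrt n.
\end{equation}

The left side is the integral of $K_v^2$ over $J\times J^c$. Let $A=[a-M,b+M]$. Part 3 of Lemma \ref{le:flow} and \eqref{eq:far} give $\|(K_v-K)\chi_{A^c}\|\le M^{-1/2+o(1)}$. Also $\Var\#J\le Cn$, by \eqref{eq:exp} at $\pm n^{-1/2}$. The part of the integral outside $A\times A$ is therefore at most $\Var\#J+o(1)$.

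Part 1 of Lemma \ref{le:flow} and \eqref{eq:KS} give $\|(K_v-S_v)\chi_A\|=o(1)$. So inside $A\times A$ it suffices to bound the integral of $S_v^2$. Over $J\times I$ this is $O(gv)$, by \eqref{eq:der} and \eqref{eq:Delta}. On $J\cup J'$, Lemma \ref{le:compare} shows that $S_v(s,s)=1+\nu(s)$ with $\nu\ge0$ and $\int\nu\le L$. As $J$ and $J'$ are at distance $L$, \eqref{eq:decay} gives
\begin{align*}
\int_{J\cap A}\int_{J'\cap A}S_v(s,t)^2dtds&\le\int_{J\cap A}\int_{J'\cap A}\frac{(1+\nu(s))(1+\nu(t))}{(s-t)^2}dtds\\
&\le\log M+C.
\end{align*}
This proves \eqref{eq:vardiff}.
\end{proof}

\begin{proposition}\label{pr:upper}
Fix $\epsilon,\delta,C_0>0$. With probability tending to one, every $t\in T_{\cI}$ satisfies $|Z(t)|\le k_N-\frac12+\epsilon$, and every $t\in T_{\cI}$ with $|Z(t)|\ge k_N-C_0$ satisfies
\[
(1-\delta)L_0\le|t_{\lceil t\rceil}-t|\le(1+\delta)L_0.
\]
\end{proposition}

\begin{proof}
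Work on the event of Lemma \ref{le:Z}, and let $j=\lceil t\rceil$. Define
\[
d(t)=\begin{cases}h(t)-h(t_j-),&t<t_j,\\h(t_j)-h(t),&t_j\le t.\end{cases}
\]
Then $Z=d-\frac12$ in the first case and $Z=\frac12-d$ in the second, so $|Z|=|d-\frac12|$. Let $\eta=1/\lceil n\rceil$. There are at most $e^{n+o(v)}$ intervals in $T$ of length at most $2n$ with endpoints in $\eta\Z$. We take union bounds over these grid intervals, using that $h$ has slope $-1$ between its upward jumps.

\emph{Large positive $d$.} Let $k=k_N+O(1)$, and suppose $d(t)\ge k+2\eta$. Take the largest grid interval $I=(a,b]$ with endpoints strictly between $t$ and $t_j$. Its deficit $h(a)-h(b)$ is at least $k$. If $t_j\le t$, then $\cN(a)\ge j\ge b$, so $h(a)\ge L$. If $t<t_j$, then $\cN(b)\le j-1\le a$, so $h(b)\le-L$. The reflection $t\mapsto N-t$ exchanges these two types of events, so we estimate only the first.

If $L\le L_0/e$, we ignore the condition on the height. Markov's inequality, \eqref{eq:compare} and the monotonicity in Lemma \ref{le:sine} give
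\begin{equation}\label{eq:short}
\Prob(L-\#I\ge k)\le e^{\psi_{L_0/e}(v)-2\pi vk+o(1)}\le e^{-n-v^2/2}.
\end{equation}
If $L\ge L_0/e$, put $\Lambda(y)=y-1-\log y\ge0$. Lemma \ref{le:joint} and \eqref{eq:par} give
\begin{equation}\label{eq:long}
\Prob(L-\#I\ge k,\ h(a)\ge L)\le e^{-n-2\pi v(k-k_N)-2v^2\Lambda(L/L_0)+o(v)}.
\end{equation}
Taking $k=k_N+\epsilon/2$ shows that $\sup d\le k_N+\epsilon$ with probability tending to one. Next take $k=k_N-C_0-1$ and sum over the intervals with $|L/L_0-1|\ge\delta/2$. For these $\Lambda(L/L_0)\ge c$, and $v^2$ dominates $v$. So the stated bounds on $|t_j-t|$ hold wherever $d(t)\ge k_N-C_0$, with probability tending to one.

\emph{Large negative $d$.} It remains to show that $-d(t)<k_N-C_0-1$ for all $t\in T_\cI$, with probability tending to one. Suppose this fails at $t$. Take the smallest grid interval $I=(a,b]$ containing $t$ and $t_j$ in its interior. Then $\#I-L\ge k_N-O(1)$. For $L\le L_0/e$ this has probability at most $e^{-n-v^2/2}$, by the argument for \eqref{eq:short} with $-v$ in place of $v$.

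Let $L\ge L_0/e$. If $t_j\le t$, then $h(a)\le h(t_j)+\eta$, $h(b)\ge h(t)-\eta$ and $h(t_j)\ge L-2\eta$. Since $v>g$,
\[
v(\#I-L)+gh(a)=vh(b)-(v-g)h(a)\ge vk_N+gL-O(v).
\]
By negative correlation (Proposition \ref{pr:dpp}, part 3),
\[
\log\E e^{2\pi v(\#I-L)+2\pi gh(a)}\le\psi_L(-v)+v^2+o(1).
\]
The event therefore has probability at most $e^{-n-\sqrt n-2v^2\Lambda(L/L_0)+O(v)}$. If $t<t_j$, the same argument applies with $-h(b)$ in place of $h(a)$. Since $v=o(\sqrt n)$, the union bound tends to zero.
\end{proof}

\subsection{The lower bound}

We begin with two general lemmas. The first is the finite rank case of the martingale property of conditional kernels, due to Bufetov, Qiu and Shamov \cite{bqs}. We include its short proof.

\begin{lemma}\label{le:cond}
Consider the process given by a projection $Q$ of rank $N$. Given the points outside an interval $B$, the points in $B$ form a determinantal process given by a random projection $P$ with range in $L^2(B)$. For $A\subset B$,
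\[
\E\|(P-Q)\chi_A\|^2=2\|\chi_{B^c}Q\chi_A\|^2.
\]
\end{lemma}

\begin{proof}
Let $\Phi=(N!)^{-1/2}\det(\varphi_i(x_j))$, where $(\varphi_i)$ is an orthonormal basis of the range of $Q$. The joint density is $\Phi^2$, and $Q(x,x')=N\int\Phi(x,\mathbf z)\Phi(x',\mathbf z)d\mathbf z$. Fix the outside points $\mathbf y=(y_1,\dots,y_r)$. By row reduction, $\Phi(\cdot,\mathbf y)$ is a multiple of a determinant of the same form and of size $N-r$. So the conditional process is given by a projection, with kernel
\[
P(x,x')=(N-r)\frac{\int_{B^{N-r-1}}\Phi(x,\mathbf z,\mathbf y)\Phi(x',\mathbf z,\mathbf y)d\mathbf z}{\int_{B^{N-r}}\Phi(\mathbf z,\mathbf y)^2d\mathbf z},\qquad x,x'\in B.
\]
The density of $\mathbf y$ is $\binom Nr$ times the denominator, and $(N-r)\binom Nr=N\binom{N-1}r$. Averaging gives $\E P=\chi_BQ\chi_B$. As $P$ and $Q$ are projections, expanding the square gives $2\|Q\chi_A\|^2-2\|\chi_BQ\chi_A\|^2$.
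\end{proof}

The second lemma lets us prescribe two counts exactly. It adapts an argument of Karlin, Klein and Oveis Gharan \cite[Section 5]{kko} so that the bound depends only on variances.

\begin{lemma}\label{le:local}
Let $V,V'$ be the counts in two disjoint sets for a process given by a projection of finite rank. Suppose their variances are at most $s$, where $s\ge2$, and that $|\E V-m|+|\E V'-m'|\le\frac12$ for some integers $m,m'$. Then $\Prob(V=m,V'=m')\ge s^{-C}$, with $C$ an absolute constant.
\end{lemma}

\begin{proof}
Let $U$ have a unimodal law on $\Z$, and let $u\in\Z$. Suppose that $\Prob(U\ge u)$ and $\Prob(U\le u)$ are at least $\delta$, and that $\E(U-u)^2\le\tau^2$ with $\tau\ge1$. Then
\begin{equation}\label{eq:unimodal}
\Prob(U=u)\ge\delta^{3/2}/(6\tau).
\end{equation}
Indeed, on one side of $u$ no atom is larger than the atom at $u$. By Chebyshev's inequality, that side has mass at least $\delta/2$ within distance $\tau\sqrt{2/\delta}$ of $u$.

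By Cantelli's inequality, each of $V$, $V'$ and $V+V'$ is at least its target value with probability at least $\delta=1/(16s+1)$. The same is true with ``at most''. By \eqref{eq:unimodal}, the event $\Omega=\{V+V'=m+m'\}$ has probability at least $s^{-C}$.

We now use part 3 of Proposition \ref{pr:dpp}. Given $V+V'=r\le m+m'$, the event $\{V\ge m\}$ has probability at most $\Prob(V\ge m\mid\Omega)$. Given $V+V'=r\ge m+m'$, the event $\{V'\le m'\}$ has probability at most $\Prob(V'\le m'\mid\Omega)$, which is the same number. Combining this with negative correlation,
\[
\Prob(V\ge m\mid\Omega)\ge\Prob(V\ge m,\ V'\le m')\ge\delta^2.
\]
Similarly $\Prob(V\le m\mid\Omega)\ge\delta^2$. Apply \eqref{eq:unimodal} to the law of $V$ given $\Omega$, with $\tau^2=(s+1)/\Prob(\Omega)$.
\end{proof}

Fix $\epsilon\in(0,1)$ and put $k=k_N-\epsilon$. In the interior of $T_{\cI}$ choose consecutive \emph{blocks} $B_i=(c_i,c_i+M]$, $1\le i\le p$, with $p\asymp N/M$. In the middle half of each block choose $q\asymp M/n$ disjoint \emph{windows} $A=(z,z+n]$ with $z\in\Z$. Let $\cE_i$ be the event that there are $a<b$ in $B_i$ with
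\[
\cN(b)=\lceil a\rceil-1\qquad\text{and}\qquad h(a)-h(b)\ge k.
\]
This event depends only on the restriction of $h$ to $B_i$. On it $t_{\lceil a\rceil}>b$, and therefore
\begin{equation}\label{eq:success}
Z(a)>b-\lceil a\rceil+\tfrac12+h(a)=h(a)-h(b)-\tfrac12\ge k-\tfrac12.
\end{equation}

Let $\cF_i$ be generated by the points outside $B_i$. We will bound $\Prob(\cE_i\mid\cF_i)$ from below in terms of the $\cF_i$-measurable weight
\[
W_i=\frac{e^{-2\pi gh(c_i)}}{\E e^{-2\pi gh(c_i)}}=e^{-2\pi gh(c_i)-v^2+o(1)}.
\]
The sum of these weights is controlled by the usual second moment argument from the theory of multiplicative chaos, which is simple here because $g\to0$.

\begin{lemma}\label{le:W}
We have $p^{-1}\sum_{i=1}^pW_i\to1$ in $L^2$.
\end{lemma}

\begin{proof}
For $i<j$, consider $\log\E e^{-u\cN(c_i)-u'\cN(c_j)}$ with $0\le u,u'\le2\pi g$. Its mixed derivative is the covariance of the two counts under the tilted kernel $K^f$. Let $\phi$ be as in \eqref{eq:ramp}, with $s=c_i$ and $t=c_j$. By part 2 of Lemma \ref{le:flow}, this covariance is
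\[
\|\chi_{(-\infty,c_i]}K^f\chi_{(c_j,\infty)}\|^2\le\|[\phi,K^f]\|^2\le C\log\frac{2N}{c_j-c_i}.
\]
Integrating in $u$ and $u'$ gives $\E W_iW_j\le(Cp/|i-j|)^{Cg^2}$. Also $\E W_i^2=e^{2v^2+o(1)}=o(p)$. The second moment of the average is thus at most $1+o(1)$, and its mean is $1$.
\end{proof}

Let $P$ be the conditional kernel in $B_i$ given $\cF_i$. We call a window $A=(z,z+n]$ of $B_i$ \emph{good} if the following $\cF_i$-measurable conditions hold:
\begin{align}
\|(P-S)\chi_A\|&\le M^{-1/4},\label{eq:g1}\\
\E[(h(z)-h(c_i))^2\mid\cF_i]&\le gn,\label{eq:g2}\\
|h(c_i)+L_0|&\le\sqrt{n\ell}.\label{eq:g3}
\end{align}
Let $\theta_i$ be the fraction of the windows of $B_i$ that are good.

\begin{lemma}\label{le:good}
Uniformly in $i$, $\E[W_i(1-\theta_i)]\to0$.
\end{lemma}

\begin{proof}
We show that each condition holds with probability tending to one under $\Prob^i=W_i\Prob$. This law has kernel $Q=K^f$ with $f=-2\pi g\chi_{(-\infty,c_i]}$. Since $W_i$ is $\cF_i$-measurable, its conditional kernel in $B_i$ is still $P$.

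Part 3 of Lemma \ref{le:flow} and \eqref{eq:far} give $\|(Q-K)\chi_A\|^2\le Cn/M$. With Lemma \ref{le:cond}, \eqref{eq:KS} and \eqref{eq:far}, this yields $\E^i\|(P-S)\chi_A\|^2\le Cn/M$. Markov's inequality handles \eqref{eq:g1}.

Under each kernel $K^{uf}$ with $0\le u\le1$, the variance of $\#(c_i,z]$ is at most $C\sqrt n$, by \eqref{eq:var} and part 2 of Lemma \ref{le:flow}. By part 1 of Proposition \ref{pr:dpp}, this variance also bounds the absolute value of the covariance of $\#(c_i,z]$ with $\cN(c_i)$. Integrating in $u$ gives $\E^i(h(z)-h(c_i))=O(g\sqrt n)$. Hence
\[
\E^i(h(z)-h(c_i))^2\le C(g^2n+\sqrt n)=o(gn),
\]
which handles \eqref{eq:g2}.

Finally \eqref{eq:exp} and $\pi L_0=gn$ give $\E^ie^{\pm2\pi(h(c_i)+L_0)/\sqrt n}\le C$, which handles \eqref{eq:g3}.
\end{proof}

\begin{lemma}\label{le:block}
For large $N$ and all $i$,
\[
\Prob(\cE_i\mid\cF_i)\ge\frac qN\,e^{\pi v\epsilon}\,\theta_iW_i.
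\]
\end{lemma}

\begin{proof}
All probabilities in this proof are conditional on $\cF_i$. Fix a good window $A=(z,z+n]$, and let $Y=-\E h(z)$. By \eqref{eq:g2} and \eqref{eq:g3},
\begin{equation}\label{eq:Y}
|Y+h(c_i)|\le\sqrt{gn},\qquad Y=L_0+O(\sqrt{n\ell}).
\end{equation}
By \eqref{eq:g1}, $\E h(t)=-Y+o(1)$ for all $t\in A$.

Choose $a\in(z,z+1]$ so that $m=a-Y+k/2$ is an integer, and let $b=z+Y+k/2$. The interval $I=(a,b]$ has length
\begin{equation}\label{eq:L}
L=Y+k/2+O(1)=L_0\big(1+O(\ell/\sqrt n)\big).
\end{equation}
It lies in $A$, because $L_0=o(n)$. Define
\[
\cE_A=\{\cN(a)=m,\ \cN(b)=z\}.
\]
On this event the deficit of $I$ is exactly $k$, so $\cE_A\subset\cE_i$.

By \eqref{eq:Delta}, there is $w\in[v/2,2v]$ with $\Delta_L(w)=k$. Let $\Q$ be the law in $B_i$ with kernel $P_w$. Applying \eqref{eq:half} on the two sides of $I$ gives
\begin{align*}
\E_\Q\cN(a)&=a-Y+k/2+o(1)=m+o(1),\\
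\E_\Q\cN(b)&=b-Y-k/2+o(1)=z+o(1).
\end{align*}
Before tilting, the variances of $\cN(a)$ and $\cN(b)$ are at most $Cn$. This follows from \eqref{eq:g2}, since the variance of a count in $A$ is at most its mean. The function $\mu(1-\mu)$ is $1$-Lipschitz on $[0,1]$, so by \eqref{eq:half} the tilt raises these variances by at most $k$. Lemma \ref{le:local}, applied to $B_i\cap J$ and $B_i\cap J'$, gives $\Q(\cE_A)\ge n^{-C}$. Undoing the tilt with \eqref{eq:compare} and \eqref{eq:uniform},
\[
\log\Prob(\cE_A)\ge F(w)-o(v),\qquad\text{where }F(w)=\Psi_L(w)-2\pi wk.
\]

By \eqref{eq:Psi} and \eqref{eq:L}, $F'(v)=O(\sqrt\ell)$ and $F''\ge\ell$ on $[v/2,2v]$. Hence $F(w)\ge F(v)-O(1)$. Using \eqref{eq:par}, \eqref{eq:Y} and \eqref{eq:L},
\begin{align*}
2v^2\log(L/L_0)&=2\pi gL-2v^2+O(\ell)\\
&=-2\pi gh(c_i)+\sqrt n-2v^2+o(v).
\end{align*}
Since $2\pi vk=2n+\sqrt n-2\pi v\epsilon$, we obtain
\[
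F(v)=-n-2\pi gh(c_i)-v^2+2\pi v\epsilon+o(v).
\]
In other words,
\begin{equation}\label{eq:window}
\Prob(\cE_A)\ge N^{-1}W_i\,e^{2\pi v\epsilon-o(v)}.
\end{equation}
By \eqref{eq:g3}, the right side is $N^{-1+o(1)}$.

It remains to add the contributions of the good windows. As in the study of large gaps in \cite{bab}, we use negative correlation. The event $\cE_A$ implies $\#I\le L-k$, which has probability at most $e^{\psi_L(v)-2\pi vk+o(1)}=N^{-1+o(1)}$. Different windows give disjoint intervals $I$, so $\Prob(\cE_A\cap\cE_{A'})\le N^{-2+o(1)}$ for distinct good windows. As $q=N^{o(1)}$, Bonferroni's inequality and \eqref{eq:window} prove the claim.
\end{proof}

\begin{proposition}\label{pr:lower}
With probability tending to one, $\sup_{T_{\cI}}Z\ge k_N-\frac12-\epsilon$.
\end{proposition}

\begin{proof}
Let $\xi^{(0)}$ be the configuration $\{t_j\}$. For $i=1,\dots,p$, obtain $\xi^{(i)}$ from $\xi^{(i-1)}$ by resampling the points in $B_i$ from their conditional law given the other points. Every $\xi^{(i)}$ has the law of $\xi^{(0)}$. A resampling preserves the number of points in the block, so it changes $h$ only in the interior of that block. In particular, the weights $W_1,\dots,W_p$ never change, and $\xi^{(p)}\in\cE_i$ if and only if $\xi^{(i)}\in\cE_i$.

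Let $s_i$ be the conditional probability of $\{\xi^{(i)}\in\cE_i\}$ given $\xi^{(0)},\dots,\xi^{(i-1)}$. Since $pq\asymp N/n$, Lemma \ref{le:block} gives
\[
\sum_{i=1}^ps_i\ge\frac{c\,e^{\pi v\epsilon}}n\cdot\frac1p\sum_{i=1}^p\theta_i(\xi^{(i-1)})W_i.
\]
The last average tends to $1$ in probability, by Lemma \ref{le:W} and by Lemma \ref{le:good} applied to each $\xi^{(i-1)}$. Hence $\sum_is_i\to\infty$ in probability.

Because $(1-s)e^s\le1$, the products $\prod_{i\le r}e^{s_i}\mathbf 1(\xi^{(i)}\notin\cE_i)$ form a supermartingale in $r$. So for every $y>0$,
\[
\Prob\Big(\xi^{(p)}\notin\bigcup_i\cE_i\Big)\le e^{-y}+\Prob\Big(\sum_is_i<y\Big).
\]
Let $N\to\infty$ and then $y\to\infty$. Since $\xi^{(p)}$ has the original law, \eqref{eq:success} proves the claim.
\end{proof}

\subsection{Conclusion of the proofs}

Propositions \ref{pr:upper} and \ref{pr:lower} show that $\sup_{T_\cI}Z$ and $\sup_{T_\cI}|Z|$ both equal $k_N-\frac12+o(1)$ in probability.

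Reflecting the configuration replaces $Z(t)$ by $-Z(N-t)$, except at finitely many points. Almost surely no $t_j$ is an integer, so $Z$ is continuous from at least one side at every point. The exceptional points therefore do not affect suprema over open intervals. Applying Proposition \ref{pr:lower} to a compact subinterval of the interior of $-\cI$ gives the same lower bound for $\sup_{T_\cI}(-Z)$. Theorem \ref{th:main} now follows from Lemma \ref{le:Z}.

On the event of Lemma \ref{le:Z} we have $|X_N(x)|=|t_{\lceil t\rceil}-t|+O(1)$ for $t=NG(x)$. Also $L_0\sim\log N/(\pi\sqrt{\log\log N})$. Theorem \ref{th:where} thus follows from the second statement of Proposition \ref{pr:upper}, applied with $C_0+1$ and $\delta/2$. \qed

\begin{thebibliography}{99}

\bibitem{azimifard} A. Azimifard, Uniform sine-kernel determinant asymptotics, tail-side quantiles, and prolate eigenvalue bounds, arXiv:2608.15808.

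\bibitem{bahadur} R. R. Bahadur, A note on quantiles in large samples, Ann. Math. Statist. 37 (1966).

\bibitem{bw} E. Basor and H. Widom, Toeplitz and Wiener--Hopf determinants with piecewise continuous symbols, J. Funct. Anal. 50 (1983).

\bibitem{bab} G. Ben Arous and P. Bourgade, Extreme gaps between eigenvalues of random matrices, Ann. Probab. 41 (2013).

\bibitem{bbl} J. Borcea, P. Br\"and\'en and T. M. Liggett, Negative dependence and the geometry of polynomials, J. Amer. Math. Soc. 22 (2009).

\bibitem{bdik} T. Bothner, P. Deift, A. Its and I. Krasovsky, The sine process under the influence of a varying potential, J. Math. Phys. 59 (2018).

\bibitem{bmp} P. Bourgade, K. Mody and M. Pain, Optimal local law and central limit theorem for $\beta$-ensembles, Comm. Math. Phys. 390 (2022).

\bibitem{bqs} A. I. Bufetov, Y. Qiu and A. Shamov, Kernels of conditional determinantal measures and the Lyons--Peres completeness conjecture, J. Eur. Math. Soc. 23 (2021); arXiv:1612.06751.

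\bibitem{charlier} C. Charlier, Asymptotics of Hankel determinants with a one-cut regular potential and Fisher--Hartwig singularities, Int. Math. Res. Not. (2019); arXiv:1706.03579.

\bibitem{charliersine} C. Charlier, Large gap asymptotics for the generating function of the sine point process, Proc. Lond. Math. Soc. 123 (2021).

\bibitem{cl} G. Cipolloni and P. Lopatto, Sobolev convergence of log-determinants for smooth Wigner matrices, arXiv:2605.27222.

\bibitem{cflw} T. Claeys, B. Fahs, G. Lambert and C. Webb, How much can the eigenvalues of a random Hermitian matrix fluctuate?, Duke Math. J. 170 (2021).

\bibitem{fw} R. Feng and D. Wei, Large gaps of CUE and GUE, arXiv:1807.02149.

\bibitem{gustavsson} J. Gustavsson, Gaussian fluctuations of eigenvalues in the GUE, Ann. Inst. H. Poincar\'e Probab. Statist. 41 (2005).

\bibitem{hkpv} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, Determinantal processes and independence, Probab. Surv. 3 (2006).

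\bibitem{jmms} M. Jimbo, T. Miwa, Y. M\^ori and M. Sato, Density matrix of an impenetrable Bose gas and the fifth Painlev\'e transcendent, Phys. D 1 (1980).

\bibitem{kko} A. R. Karlin, N. Klein and S. Oveis Gharan, A (slightly) improved approximation algorithm for metric TSP, STOC 2021; arXiv:2007.01409.

\bibitem{kiefer} J. Kiefer, Deviations between the sample quantile process and the sample df, in \emph{Nonparametric Techniques in Statistical Inference}, Cambridge Univ. Press, 1970.

\bibitem{kssv} T. Kriecherbauer, K. Schubert, K. Sch\"uler and M. Venker, Global asymptotics for the Christoffel--Darboux kernel of random matrix theory, Markov Process. Related Fields 21 (2015); arXiv:1401.6772.

\bibitem{trk} P. Tian, R. Riser and E. Kanzieper, On the asymptotic duality of spectral variances in random matrix theory and the ``1/6'' formula, arXiv:2604.17150.

\bibitem{tw} C. A. Tracy and H. Widom, Introduction to random matrices, in \emph{Geometric and Quantum Aspects of Integrable Systems}, Lecture Notes in Phys. 424, Springer, 1993.

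\bibitem{webb} C. Webb, Global spectral fluctuations in the Gaussian Unitary Ensemble, arXiv:1510.05867.

\end{thebibliography}

\end{document}
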